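\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Mean Tracking for Piecewise Stationary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ganesan (2024), which states that a
recursive average of sparsely sampled observations follows a piecewise
constant mean without being told when that mean changes. We first show that
every new sample contracts the logarithm of an exponential moment of the
error. This one inequality handles both the old epochs and the noise, so the
weights and the expectation of the average are never computed. We then count
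samples and take a union bound. The only probabilistic inequalities needed
beyond this are those of Jensen and Markov.

\vspace{0.1in}\noindent\textbf{Key words:} Mean tracking, piecewise
stationarity, recursive average, exponential moment.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 60E15,
62L20.
\end{abstract}

\section{Introduction}\label{intro}

A player facing a multiarmed bandit has to estimate the mean reward of each
arm from occasional samples. If the means can change, then old samples are
misleading and must be forgotten. Sliding windows and discounting are the two
usual ways of doing so, and we refer to Garivier and Moulines (2008) for an
analysis of both.

Recently, Ganesan (2024) proved that an estimator storing just one number
tracks a piecewise constant mean, even when the sampling rate decays to zero.
That proof, the only one we know of, writes the estimator as a weighted sum of
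all the samples. It controls the number of samples at every scale, estimates
the expectation of the sum by iterating over the epochs, bounds the squared
weights using a logarithmic cutoff, and then applies the Azuma--Hoeffding
inequality.

In this paper we do not expand the recursion. The iteration over epochs, the
weight estimates and the Azuma--Hoeffding inequality are all replaced by the
one step contraction~(\ref{contract}), and one sample count per epoch,
together with the total count, is enough. We also obtain the failure
probability \(\exp(-t^{\theta})\) for \(t\) rounds that the theorem asserts.
The original argument, as written, carries a larger error term
\(\exp(-(\log t)^{3/2})\) from its first step.

Recursions for exponential moments are a known device; see Hajek (1982) for
drift analysis. Our contraction is a scalar, linear instance of the method
used by Harvey et al.\ (2019) for stochastic gradient descent and by Cutler et
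al.\ (2023) for tracking a moving minimizer. From Ganesan (2024) we keep the
conditioning on the sampling times, and our event \(E_{nice}\) is essentially
the one used there for known transition times. No result from these papers is
assumed.

In Section~\ref{sec_model} we set up the model, prove the deviation estimates
and state the tracking result as Theorem~\ref{thm_track}. In
Section~\ref{sec_proof} we deduce the theorem.

\section{Piecewise Stationary Sequence}\label{sec_model}

Consider independent random variables \(X_1,\ldots,X_t\) with values in
\([0,1]\). Deterministic integer \emph{transition times}
\(1=s_1<\cdots<s_M=t\) divide time into epochs, and \(\E X_j=m(k)\) throughout
the \(k^{th}\) epoch \(s_k\le j<s_{k+1}\). We assume that
\begin{equation}\label{epochs}
s_{k+1}-s_k\ge t^{\gamma_0}\quad\text{and}\quad m(k)\ge\mu_0
\qquad(1\le k\le M-1),
\end{equation}
where \(0<\gamma_0\le 1\) and \(\mu_0>0\) are constants.

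Time \(j\) is sampled if \(Z_j=1\). Here \(Z_1,\ldots,Z_t\) are Bernoulli
variables, independent of each other and of \(\{X_j\}\), with
\(\Pp(Z_j=1)=j^{-\beta}\) for a constant \(0<\beta<1\). Write
\({\cal E}(t)=\{T(1)<T(2)<\cdots\}\) for the set of sampled times and
\(W_i:=X_{T(i)}\) for the \(i^{th}\) sample. Given \(0<\delta<1\), the
estimator is
\begin{equation}\label{rec}
Y_0:=0,\qquad Y_i:=(1-a_i)Y_{i-1}+a_iW_i,\qquad a_i:=i^{-\delta}.
\end{equation}
Each update is a convex combination, so \(0\le Y_i\le 1\).

We need two deviation estimates. Part \((a)\) below is the usual Chernoff
bound. Part \((b)\) says that a long run of samples with mean \(m\) brings the
estimator close to \(m\), whatever came before.

\begin{Lemma}\label{lem_dev}
\((a)\) If \(S\) is a finite sum of independent Bernoulli variables and
\(K\ge 4\E S\), then
\[
\Pp(S\ge K)\le e^{-K/2}\quad\text{and}\quad
\Pp(S\le \E S/2)\le e^{-\E S/8}.
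\]
\((b)\) Let \(Y_l\) be obtained by~(\ref{rec}) from any independent variables
\(W_1,\ldots,W_l\) with values in \([0,1]\). If the last \(n\) of them have
mean \(m\), where \(1\le n\le l\), then for \(0<x\le 1\),
\begin{equation}\label{dev}
\Pp\left(|Y_l-m|\ge x+\rho\right)\le
2\exp\left(-\frac{x^2l^{\delta}}{8}\right),
\quad\text{where }\rho:=\exp\left(-\frac{n}{2l^{\delta}}\right).
\end{equation}
\end{Lemma}

\noindent\emph{Proof}: \((a)\) Independence and \(1+y\le e^y\) give
\(\E e^{uS}\le\exp((e^u-1)\E S)\). Apply Markov's inequality with \(u=1\) and
\(u=-1\), using \(e-1\le2\) and \(1-e^{-1}\ge\frac58\) respectively.

\((b)\) Fix a sign \(\sigma=\pm1\), put \(\lambda:=xl^{\delta}/4\) and measure
the error after \(i\) samples by
\[
h_i:=\frac1\lambda\log\E e^{\sigma\lambda(Y_i-m)}\le 1.
\]
Let \(i\) be one of the last \(\lceil n/2\rceil\) indices in
\(\{1,\ldots,l\}\). Then \(\E W_i=m\) and \(i\ge l/2\), so that
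\(\lambda a_i\le x/2\). Since \(W_i\) is independent of \(Y_{i-1}\),
\[
e^{\lambda h_i}
=\E\left[\left(e^{\sigma\lambda(Y_{i-1}-m)}\right)^{1-a_i}\right]
 \E e^{\sigma\lambda a_i(W_i-m)}
\le e^{(1-a_i)\lambda h_{i-1}}\,e^{\lambda^2a_i^2}.
\]
The first factor is bounded by Jensen's inequality for the concave function
\(y^{1-a_i}\), and the second by \(e^y\le1+y+y^2\) for \(|y|\le1\). Taking
logarithms and using \(\lambda a_i\le x/2\), we get the contraction
\begin{equation}\label{contract}
h_i-\frac x2\le(1-a_i)\left(h_{i-1}-\frac x2\right).
\end{equation}
We apply this \(\lceil n/2\rceil\) times, starting from a value at most one.
As \(0\le 1-a_i\le\exp(-l^{-\delta})\), the result is \(h_l-x/2\le\rho\).
Markov's inequality now gives
\[
\Pp\left(\sigma(Y_l-m)\ge x+\rho\right)\le e^{\lambda(h_l-x-\rho)}
\le e^{-\lambda x/2},
\]
and adding the bounds for the two signs proves~(\ref{dev}).\qed

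For \(b,\gamma>0\), let \(E_{good}\) be the event that both
\begin{equation}\label{few}
\#{\cal E}(t)\le K:=\frac{4t^{1-\beta}}{1-\beta}
\end{equation}
and
\begin{equation}\label{track}
|Y_l-m(k)|\le\frac{m(k)}{t^b}\quad\text{for all }k,l\text{ with }
s_k+t^{\gamma}\le T(l)<s_{k+1}.
\end{equation}
The following is Theorem~1 of Ganesan (2024), with admissible values of the
constants \(b\) and \(\theta\) made explicit.

\begin{Theorem}\label{thm_track}
Assume~(\ref{epochs}), and let \(0<\beta<\gamma<\gamma_0\) and
\(0<\delta<\frac{\gamma-\beta}{1-\beta}\). Choose any
\[
0<b<\frac{\delta\gamma(1-\beta)}{2}\quad\text{and}\quad
0<\theta<\min\{\gamma-\beta,\ \delta\gamma(1-\beta)-2b\}.
\]
Then for all \(t\ge t_0(\beta,\gamma,\delta,\mu_0,b,\theta)\),
\begin{equation}\label{main}
\Pp(E_{good})\ge1-\exp\left(-t^{\theta}\right).
\end{equation}
\end{Theorem}

Thus with high probability the estimator uses \(O(t^{1-\beta})\) samples,
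recovers from each transition within time \(t^{\gamma}\), and has relative
error at most \(t^{-b}\) at every later sample of that epoch.

The requirement that \(t\) be large is implicit in the original statement and
cannot be dropped.\footnote{Take \(t=4\), \(M=2\), \(\gamma_0=3/4\),
\(\gamma=1/2\) and \(\beta=\delta=0.01\). Let each \(X_j\) equal \(1\) with
probability \(0.4\) and \(0.1\) otherwise, so that \(m(1)=0.46\). The event
\(Z_3=X_3=1\) has probability \(0.4\cdot3^{-0.01}>e^{-1}\), and on it the
estimate at time \(3\) is at least \(3^{-0.01}>2m(1)\). Hence~(\ref{main})
fails for all \(b,\theta>0\).}

\section{Proof of Theorem~\ref{thm_track}}\label{sec_proof}

There are two steps. We first count the samples that arrive just after each
transition, and then apply Lemma~\ref{lem_dev}\((b)\) with the sampling times
held fixed.

\medskip
\emph{Step 1}: Let \(N_k\) be the number of sampled times in the window
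\(s_k\le j<s_k+t^{\gamma}\). This window contains
\(\lceil t^{\gamma}\rceil\) integers and, by~(\ref{epochs}), lies in the
\(k^{th}\) epoch. The first window is
\(\{1,\ldots,\lceil t^{\gamma}\rceil\}\). Since \(j^{-\beta}\) is decreasing,
\[
\E N_k\ge t^{\gamma-\beta},\qquad \E N_1\ge t^{\gamma(1-\beta)},\qquad
\E\left(\#{\cal E}(t)\right)\le\int_0^t y^{-\beta}\,dy=\frac K4 .
\]
Let \(E_{nice}\) be the event that~(\ref{few}) holds and \(N_k\ge\E N_k/2\)
for every \(k\). These are \(M\le t\) conditions and \(K\ge t^{\gamma-\beta}\),
so Lemma~\ref{lem_dev}\((a)\) gives
\begin{equation}\label{nice}
\Pp(E_{nice}^c)\le t\exp\left(-t^{\gamma-\beta}/8\right).
\end{equation}

\emph{Step 2}: Condition on a realization \(\omega\in E_{nice}\) of
\((Z_1,\ldots,Z_t)\). Under the conditional law \(\Pp_\omega\), the times
\(T(i)\) are fixed and the joint law of \(\{X_j\}\) is unchanged, so the
samples \(W_i\) are independent.

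Suppose that \(s_k+t^{\gamma}\le T(l)<s_{k+1}\). The first and the \(k^{th}\)
windows both precede \(T(l)\). Therefore \(N_1\le l\le K\), and the last
\(N_k\) of \(W_1,\ldots,W_l\) belong to the \(k^{th}\) epoch. We apply
Lemma~\ref{lem_dev}\((b)\) with \(n=N_k\), \(m=m(k)\) and
\(x=\mu_0/(2t^b)\le1\). Because \(\gamma-\beta>\delta(1-\beta)\), the ratio
\(t^{\gamma-\beta}/K^{\delta}\) grows as a positive power of \(t\), and so
\[
\rho\le\exp\left(-\frac{t^{\gamma-\beta}}{4K^{\delta}}\right)\le x
\]
for all large \(t\), uniformly in \(\omega\), \(k\) and \(l\). Hence
\(x+\rho\le m(k)/t^b\). Also
\(l^{\delta}\ge N_1^{\delta}\ge t^{\delta\gamma(1-\beta)}/2\), and~(\ref{dev})
yields
\[
\Pp_\omega\left(|Y_l-m(k)|>\frac{m(k)}{t^b}\right)
\le2\exp\left(-\frac{\mu_0^2}{64}\,t^{\delta\gamma(1-\beta)-2b}\right).
\]
There are at most \(t\) indices \(l\), and each determines its epoch \(k\).
Summing over \(l\), averaging over \(\omega\in E_{nice}\) and
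adding~(\ref{nice}), we get
\[
\Pp(E_{good}^c)\le t\exp\left(-\frac{t^{\gamma-\beta}}{8}\right)
+2t\exp\left(-\frac{\mu_0^2}{64}\,t^{\delta\gamma(1-\beta)-2b}\right).
\]
By the choice of \(\theta\), the right side is at most \(\exp(-t^{\theta})\)
for all large \(t\). This proves~(\ref{main}).\qed

\begin{thebibliography}{9}

\bibitem{cdh} Cutler, J., Drusvyatskiy, D. and Harchaoui, Z. (2023).
Stochastic optimization under distributional drift.
\emph{Journal of Machine Learning Research}, \textbf{24}. arXiv:2108.07356.

\bibitem{gan} Ganesan, G. (2024).
Tracking the mean of a piecewise stationary sequence. arXiv:2404.02266.

\bibitem{gm} Garivier, A. and Moulines, E. (2008).
On upper-confidence bound policies for non-stationary bandit problems.
arXiv:0805.3415.

\bibitem{haj} Hajek, B. (1982).
Hitting-time and occupation-time bounds implied by drift analysis with
applications. \emph{Advances in Applied Probability}, \textbf{14}, 502--525.

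\bibitem{hlpr} Harvey, N. J. A., Liaw, C., Plan, Y. and Randhawa, S. (2019).
Tight analyses for non-smooth stochastic gradient descent.
\emph{Proceedings of the 32nd Conference on Learning Theory}.
arXiv:1812.05217.

\end{thebibliography}

\end{document}
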